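# Determining the Winner of a Game with Transpositions in Time Subexponential in a Given Bound on Its Proof Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbounded Best-First Minimax and Descent with completion always find the winner of a finite perfect-information game, but their known guarantee grows with the number of states of the game. This article gives a guarantee that depends only on the size of the winner's proof.

Suppose we are told that the winner, whoever it is, has a proof with at most $P$ states, which unfolds into at most $R\ge P$ nodes when transpositions are not merged. The bound $R$ may be exponential in $P$. We give a deterministic algorithm that names the winner in time $2^{O(\sqrt{\log P\log R})}$. From $P$ alone it takes time $2^{O(\sqrt{P\log P})}$, however large the game is. With another choice of its parameter, it makes at most $4P^2$ expansions, which is optimal up to a constant factor, and runs in time polynomial in $R$.

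The algorithm replaces proof numbers, which are NP-hard to compute in the presence of transpositions, by a linear program. It does not exhibit the proof, and under this assumption no algorithm can do so in subexponential time. It does yield perfect play when every state has such a proof. Whether time polynomial in $P$ is possible is left open.

## 1 Introduction

Unbounded Best-First Minimax [Korf and Chickering, 1996] and Descent [Cohen-Solal, 2020] grow a partial game graph with no limit on its depth. Cohen-Solal [2026] proved that the completion technique makes them complete, together with a whole class of related algorithms: they eventually compute the minimax value. His proof bounds the number of iterations by twice the number of states of the game.

He motivates completeness by the late game, where a win can actually be established. A late position can have an enormous number of descendants and still be within reach, because the winner has a short proof. A bound in terms of the number of states says nothing about this situation. We therefore ask: *if a state has a short proof, how quickly can its winner be determined?*

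A proof has two sizes. Its size $P$ counts distinct states, as a transposition table does. Its tree size $R$ counts a state once for each sequence of moves leading to it. In long forcing sequences that repeatedly split and rejoin, $R$ is exponential in $P$.

Using the smaller size is an old difficulty in game solving. Proof-number search counts a shared state once per path, and so turns away from short proofs that contain many transpositions. Counting each state exactly once is NP-hard [Gao, 2021].

We show that the exact count is unnecessary. Given bounds $P\le R$ satisfied by some proof of the winner, and an integer $k\ge1$, our algorithm determines the winner with

$$P^{O(k)}\ \text{expansions, in time}\ P^{O(k)}R^{O(1/k)}.$$

The game is accessed only by expanding states, and no evaluation function is needed. Two choices of $k$ stand out.

- For $k=1$, there are at most $4P^2$ expansions and the time is polynomial in $R$. Every algorithm, even a randomized one, needs $\Omega(P^2)$ expansions in the worst case.
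- For $k\approx\sqrt{\log R/\log P}$, the total time is $2^{O(\sqrt{\log P\log R})}$. For a binary game of depth $H$ with a proof of size polynomial in $H$, this is $2^{O(\sqrt{H\log H})}$. Proof-number search, Unbounded Best-First Minimax and Descent can take $2^{\Omega(H)}$ expansions on such a game.

To our knowledge, no running time subexponential in $P$ had been established for general game graphs. We do not reach polynomial time. Also, the algorithm identifies the winner by showing that the opponent has no short proof, rather than by building a proof. This is unavoidable in general, and we give conditions under which winning moves and proofs are obtained as well.

Section 2 reviews related work. Section 3 defines games and proofs, and Section 4 shows how the standard algorithms miss short proofs. Section 5 presents our algorithm, Section 6 states its guarantees, and Section 7 gives lower bounds. The proofs are in the Appendix.

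## 2 Related Work

On uniform trees, the smallest proof has about the square root of the size of the tree [Knuth and Moore, 1975]. Even exhaustive search is then roughly quadratic in the proof size. This relation fails for irregular games, which are the domain of conspiracy numbers [McAllester, 1988], proof-number search [Allis et al., 1994] and its depth-first version [Nagai, 2002].

The overcounting caused by transpositions was studied by Schijf et al. [1994]. Remedies include proof-set search [Müller, 2003], weak proof numbers [Ueda et al., 2008] and the detection of source nodes [Kishimoto, 2010]; see the survey of Kishimoto et al. [2012]. We know of no bound in terms of proof size for these heuristics. Gao [2021] proved that true proof numbers are NP-hard to compute on acyclic graphs.

The closest earlier idea comes from query complexity. A Boolean function whose certificates have size at most $P$ can be evaluated with $P^2$ queries [Blum and Impagliazzo, 1987; Hartmanis and Hemachandra, 1991; Tardos, 1989]. One repeatedly queries a whole candidate certificate for one answer, and this always uncovers part of any certificate for the other answer. Our quadratic count of expansions is an instance of this argument.

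The obstacle is to find the candidate. In a game graph, exhaustive search for it takes time $P^{O(P)}$. Ignoring transpositions makes it easy to find, but the argument then gives $O(R^2)$ expansions. Our contribution is a fractional candidate that counts shared states once and can be computed, and a recursion that removes most of the dependence on $R$.

Two further ingredients are borrowed. Randomized strategies are written in sequence form [Koller et al., 1996]. Recursive calls with a reduced size budget for one player follow Parys [2019] on parity games, and are related to Ehrenfeucht and Haussler [1989] on decision trees.

Finally, our bound resembles the time $2^{O(\sqrt{n\log S})}$ for finding resolution refutations [Clegg et al., 1996; Ben-Sasson and Wigderson, 2001]. That result concerns an explicit formula on $n$ variables and does not apply to a game accessed by expansions.

## 3 Perfect Two-Player Games and Their Proofs

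### 3.1 Perfect Two-Player Game

We use the model of Cohen-Solal [2026], first without draws. Draws and scores are treated in Appendix A.1.

**Definition 1.** A *perfect two-player game* is a finite directed acyclic graph whose vertices are called states. Each state without children is *terminal* and is won by player 1 or by player 2. Each other state has a player to move. It is won by that player if one of its children is, and by the opponent otherwise.

### 3.2 Proofs

A proof is a winning strategy together with the states it can reach.

**Definition 2.** A *proof of player $p$ at $s$* is a subgraph $C$ of the game that contains $s$, all of whose states are reachable from $s$ inside $C$, and such that:

- every terminal state of the game that lies in $C$ is won by $p$;
- every non-terminal state of $C$ where $p$ moves has exactly one outgoing edge in $C$;
- every other non-terminal state of $C$ has all its outgoing edges in $C$.

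A *line* is a path starting at $s$, possibly with no move. The *size* of $C$ is its number of states, and its *tree size* is its number of lines. A *$(P,R)$-proof* has size at most $P$ and tree size at most $R$.

A player wins $s$ if and only if that player has a proof at $s$. If $v$ is a state of $C$, the part $C_v$ of $C$ reachable from $v$ is a proof at $v$. Neither of its two sizes exceeds that of $C$.

### 3.3 Other Notations

An algorithm initially knows only $s$. An *expansion* of a known state returns its winner if it is terminal, and otherwise the player to move and the children. Reading one child and comparing two states each take unit time. Our algorithm never reads more than $P+1$ children of a state. Logarithms are in base 2, and all constants hidden in $O(\cdot)$ are absolute.

## 4 State-of-the-Art Algorithms

### 4.1 Unbounded Best-First Minimax and Descent with Completion

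These algorithms repeatedly descend from the root through the unresolved child of best estimated value. A state becomes resolved when the explored graph establishes its value. The first algorithm stops a descent after one new expansion, whereas Descent continues until it meets a terminal or resolved state.

### 4.2 Proof-Number Search

Each unexpanded state has a proof number and a disproof number equal to 1. An expanded terminal state has numbers $(0,\infty)$ if player 1 wins it, and $(\infty,0)$ otherwise.

Where player 1 moves, the proof number is the minimum over the children and the disproof number is the sum. The search enters a child of least proof number. Where player 2 moves, the roles of the two numbers are exchanged.

A transposition table does not let any of these algorithms take full advantage of a short proof:

**Proposition 3.** *For every $n\ge1$, there is a game of depth at most $2n$, with at most two children per state, whose root has a proof of size at most $4n$ and on which:*

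- *proof-number search needs at least $2^n-1$ expansions to resolve the root, however ties are broken;*
- *so do Unbounded Best-First Minimax and Descent with completion, for some evaluation function.*

## 5 Fractional Proof Search

### 5.1 Search Status

The algorithm calls a deterministic procedure $\mathrm{Examine}$, which gives a state one of three labels: *awarded to 1*, *awarded to 2* or *interior*. It declares interior only non-terminal states with at most $P$ children, and it then returns the player to move and the children.

The simplest such procedure is $\mathrm{Expand}(v)$, which expands $v$ once.

- A terminal state is awarded to its winner.
- A state with more than $P$ children is awarded to the player to move.
- Any other state is interior.

The second rule is safe because a proof of size at most $P$ for the opponent cannot contain such a state.

The algorithm keeps the labels in a table indexed by states. It also keeps a tree $U$ of lines, rooted at the line $\varnothing$ with no move. A line of $U$ is either a leaf, or it ends in an interior state and has all its one-move extensions as children.

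A state is *open* if it ends a line of $U$ and has no label yet. A leaf of $U$ is *pending* if it ends in an interior state. Extending a pending line takes computing time but requires no examination.

### 5.2 Fractional Proofs

Let player 1 play at random in $U$. Write $y_h$ for the probability that the choices of player 1 agree with the line $h$. Charge each open state $v$ the largest probability $x_v$ with which player 2 could steer the play into $v$.

A state reached through many different choices of player 2 is then charged only once, since player 2 must select one of them. These charges can be expressed by linear constraints.

**Definition 4.** Let $P,m\ge1$ be integers. A *fractional proof* consists of nonnegative numbers $y_h$ and $x_{h,v}$, for $h\in U$ and $v$ open, that satisfy the following constraints. Here $h'$ ranges over the children of $h$, and $x_v$ denotes $x_{\varnothing,v}$.

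- **(F1)** $y_\varnothing=1$.
- **(F2)** If $h$ is not a leaf and player 1 moves at its end, then $y_h=\sum_{h'}y_{h'}$ and $x_{h,v}\ge\sum_{h'}x_{h',v}$ for every $v$.
- **(F3)** If $h$ is not a leaf and player 2 moves at its end, then $y_{h'}=y_h$ and $x_{h,v}\ge x_{h',v}$ for every $h'$ and $v$.
- **(F4)** If the leaf $h$ ends in a state awarded to 2, then $y_h=0$. If it ends in an open state $v$, then $x_{h,v}\ge y_h$.
- **(F5)** Every $x_v$ is at most 1, and
$$\sum_{v\text{ open}}x_v\le P,\qquad \sum_{h\text{ pending}}y_h\le m .$$

The first budget in (F5) limits distinct states and the second limits lines.

### 5.3 The Basic Algorithm

Each round computes a fractional proof and distributes its weights as credits. A line is extended once it has one unit of credit. A state is examined only when it has $m$ units, which is what keeps examinations rare.

**Algorithm 1.** $\mathrm{Decide}(s,P,m,\mathrm{Examine})$

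1. Set $U=\{\varnothing\}$. No state has a label, and all credits are 0.
2. Repeat $4Pm$ times:
   1. If there is no fractional proof, **return 2**. Otherwise compute one.
   2. Add $x_v$ to the credit of each open state $v$, and $y_h$ to the credit of each pending line $h$.
   3. Label each open state $v$ of credit at least $m$ by $\mathrm{Examine}(v)$.
   4. For each pending line of credit at least 1, add its one-move extensions to $U$.
3. **Return 1**.

### 5.4 The Nested Algorithm

With $\mathrm{Expand}$ and $m=R$, Algorithm 1 makes few expansions, but the tree $U$ is large. To keep $U$ small, we let recursive calls settle the states whose proofs have a much smaller tree size. The number of these calls is governed by $P$, not by the size of $U$.

Fix $P$ and an integer $\rho\ge2$. The index $k_p$ below means that proofs of player $p$ are assumed to have tree size less than $\rho^{k_p}$.

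**Algorithm 2.** $\mathrm{Solve}(s,k_1,k_2)$

1. If $k_1=0$, **return 2**.
2. If $k_2=0$, **return 1**.
3. **Return** $\mathrm{Decide}(s,P,\rho P,\mathrm{Examine}_{k_1,k_2})$.

The procedure $\mathrm{Examine}_{k_1,k_2}(v)$ is as follows.

1. If $\mathrm{Solve}(v,k_1-1,k_2)=1$, award $v$ to 1.
2. Otherwise, if $\mathrm{Solve}(v,k_1,k_2-1)=2$, award $v$ to 2.
3. Otherwise, return $\mathrm{Expand}(v)$.

Each call to $\mathrm{Decide}$ has its own labels, tree and credits.

## 6 Correctness and Complexity of Fractional Proof Search

An awarded state need not really be won by the player who receives it. The labels only have to respect one proof, in the following sense.

**Definition 5.** A proof $C$ of player $p$ is *$m$-compatible* with $\mathrm{Examine}$ if:

- $\mathrm{Examine}$ awards no state of $C$ to the opponent of $p$;
- at most $m$ lines of $C$ end in a state that $\mathrm{Examine}$ declares interior.

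In the next two lemmas, $U$ and the labels are those at the start of any round of $\mathrm{Decide}(s,P,m,\mathrm{Examine})$.

First, a real proof of player 1 provides a fractional proof, whatever its transpositions:

**Lemma 6.** *If player 1 has an $m$-compatible proof at $s$ of size at most $P$, then a fractional proof exists.*

Second, a fractional proof puts weight on the unexplored part of every compatible proof of player 2:

**Lemma 7.** *Let $C$ be an $m$-compatible proof of player 2 at $s$. Every fractional proof satisfies*

$$\sum_{v\in C,\ v\text{ open}}x_v\;+\sum_{h\text{ pending line of }C}y_h\;\ge\;1 .$$

A small proof can absorb only a limited amount of credit, so the two lemmas settle the basic algorithm:

**Proposition 8.** *$\mathrm{Decide}(s,P,m,\mathrm{Examine})$ makes at most $4P^2$ examinations. Apart from these, it runs in time polynomial in $P$ and $m$. If a player has an $m$-compatible proof at $s$ of size at most $P$, it returns that player.*

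The recursive calls make every proof within the current budgets compatible for $m=\rho P$, even when its tree size is far larger:

**Proposition 9.** *Let $k_1,k_2\ge0$. If player $p$ has a proof at $s$ of size at most $P$ and tree size less than $\rho^{k_p}$, then $\mathrm{Solve}(s,k_1,k_2)$ returns $p$.*

Counting the calls gives the main result.

**Theorem 10.** *Let $2\le P\le R$ and $k\ge1$ be integers, and let $\rho=\lfloor R^{1/k}\rfloor+1$. For every perfect two-player game and every state $s$:*

1. *$\mathrm{Solve}(s,k,k)$ makes at most $(8P^2)^{2k-1}$ expansions, and at most $4P^2$ when $k=1$.*
2. *It runs in time $P^{O(k)}R^{O(1/k)}$.*
3. *If a player has a $(P,R)$-proof at $s$, it returns that player.*

*In particular, for $k=\lceil\sqrt{\log R/\log P}\,\rceil$, the time is*

$$2^{O(\sqrt{\log P\,\log R})}.$$

The third item can also be read without any assumption on the game: the answer always shows that the other player has no $(P,R)$-proof.

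The parameter $R$ can be dropped, or replaced by the depth:

**Corollary 11.** *Given $P\ge2$ such that $s$ has a proof of size at most $P$, the winner of $s$ can be determined in time $2^{O(\sqrt{P\log P})}$.*

*Suppose it is also known that plays have at most $H\ge1$ moves and that states have at most $b\ge2$ children. Then the winner can be determined in time $2^{O(\sqrt{H\log b\,\log P})}$.*

When short proofs exist throughout the game, the algorithm also plays:

**Corollary 12.** *Suppose that every state has a $(P,R)$-proof and at most $b$ children. Then a winning move, when one exists, is found with at most $b$ runs of the algorithm of Theorem 10.*

*If in addition every proof at $s$ has size at most $P$, then a proof at $s$ is built with at most $bP+1$ runs and $P$ further expansions.*

## 7 Limits of Search with Short Proofs

The following two bounds use standard hard instances. The first shows that the number of expansions for $k=1$ is optimal up to a constant factor, already without transpositions:

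**Proposition 13.** *Let $P\ge3$ and $n=\lfloor(P-1)/2\rfloor$. Suppose a randomized algorithm names the winner with probability at least $2/3$ whenever the root has a $(P,P)$-proof. Then it makes at least $n^2/12$ expansions in the worst case.*

The second shows that a short proof at the root alone does not allow the root to be resolved quickly, or even a good move to be found:

**Proposition 14.** *For every $P\ge2$, there is a distribution over games whose root has a $(P,P)$-proof of player 1, with the following property. An algorithm making at most $T$ expansions finds a winning first move with probability at most $\frac12+T/2^{P-1}$.*

## 8 Conclusion

Completeness guarantees that a search eventually finds the value of a state. This article has bounded the effort needed to find the winner in terms of a given bound on the size of the winner's proof, in games with arbitrary transpositions.

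Quadratically many expansions are necessary and sufficient, and they can be selected in time polynomial in the tree size of the proof. Allowing more expansions brings the total time down to $2^{O(\sqrt{\log P\log R})}$. Both results rest on a linear program that charges a shared state once and still meets every compatible proof of the opponent.

The main remaining question is whether time polynomial, or quasi-polynomial, in $P$ is possible. Since $4P^2$ expansions suffice, any obstacle would have to be computational. The algorithm has not been evaluated experimentally, and its practical value is also open.

## Appendix

Section A.1 contains two remarks. Sections A.2 and A.3 prove the upper and lower bounds.

### A.1 Remarks

**Draws and scores.** Suppose the terminal states carry one of $n$ ordered scores, and let $M$ be the minimax value of $s$. Assume that:

- player 1 has a $(P,R)$-proof of a score at least $M$, unless $M$ is the lowest score;
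- player 2 has a $(P,R)$-proof of a score at most $M$, unless $M$ is the highest score.

For any score $\theta$ above the lowest, one of these is a proof in the game where player 1 wins by scoring at least $\theta$. Binary search therefore finds $M$ in $\lceil\log n\rceil$ runs. Two runs suffice for wins, draws and losses.

**Cycles.** Suppose the graph has cycles and an endless play is won by player 2. Proofs of player 2 may then contain cycles, while those of player 1 remain acyclic. Assume that the winner has a proof of size at most $P$, where $P\ge2$.

Consider the acyclic game on pairs $(v,t)$, where $t\le P$ counts the moves played. At $t=P$, every unfinished play is won by player 2. The same player wins this game, with a proof of size at most $P(P+1)$ and tree size at most $P^{P+1}$. Theorem 10 then gives time $2^{O(\sqrt P\log P)}$.

### A.2 Correctness and Complexity of Fractional Proof Search

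We begin by turning a real proof into a fractional one.

**Proof of Lemma 6.** Let $C$ be the proof. Set $y_h=1$ if $h$ is a line of $C$, and $y_h=0$ otherwise. Set $x_{h,v}=y_h$ if $v\in C$, and $x_{h,v}=0$ otherwise. Constraint (F1) holds.

Let $h\in U$ be a line that is not a leaf.

- If $h$ is not a line of $C$, none of its children is.
- If $h$ is a line of $C$ and player 1 moves, exactly one child is a line of $C$.
- If $h$ is a line of $C$ and player 2 moves, all its children are lines of $C$.

Thus (F2) and (F3) hold.

By compatibility, no line of $C$ ends in a state awarded to 2. If a line of $C$ ends in an open state $v$, then $v\in C$ and $x_{h,v}=y_h$. All other lines have $y_h=0$. This gives (F4).

Finally, $x_v$ is 1 on the open states of $C$ and 0 elsewhere, so $\sum_v x_v\le P$. Pending lines end in interior states, so at most $m$ of them are lines of $C$. This gives (F5). ∎

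We next follow a proof of player 2 through the tree $U$.

**Proof of Lemma 7.** For a line $h$ of $C$ that belongs to $U$, define

$$W(h)=\sum_{v\in C,\ v\text{ open}}x_{h,v}+\sum_g y_g,$$

where $g$ ranges over the pending lines of $C$ that extend $h$ or equal $h$. We show that $W(h)\ge y_h$ by induction from the leaves of $U$.

Suppose that $h$ is a leaf. By compatibility its last state is not awarded to 1, which leaves three cases.

- If that state is awarded to 2, then $y_h=0$ by (F4).
- If it is an open state $v$, then $v\in C$ and $W(h)\ge x_{h,v}\ge y_h$ by (F4).
- If it is interior, then $h$ is pending and $y_h$ is a term of $W(h)$.

Suppose that $h$ is not a leaf and that player 1 moves. All children $h'$ are lines of $C$, and their sets of extensions are disjoint. By (F2) and induction,

$$W(h)\ge\sum_{h'}W(h')\ge\sum_{h'}y_{h'}=y_h .$$

Suppose that $h$ is not a leaf and that player 2 moves. One child $h'$ is a line of $C$. By (F3) and induction, $W(h)\ge W(h')\ge y_{h'}=y_h$.

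At the root, $W(\varnothing)\ge y_\varnothing=1$, which is the claim. ∎

We now count credits.

**Proof of Proposition 8.** *Correctness.* If the proof belongs to player 1, Lemma 6 shows that every round has a fractional proof. The algorithm therefore returns 1.

Now let $C$ be an $m$-compatible proof of player 2 of size at most $P$, and suppose that the algorithm returns 1. All $4Pm$ rounds then have a fractional proof. By Lemma 7, the states and lines of $C$ receive a total credit of at least $4Pm$.

On the other hand, $x_v\le1$ by (F5), and $y_h\le1$ by (F1)–(F3). A state stops receiving credit once it has $m$ units, so its credit stays below $m+1$. A line stops receiving credit once it has one unit, so its credit stays below 2.

Only lines that end in interior states receive credit, and $C$ has at most $m$ of them. The total credit received by $C$ is thus less than

$$P(m+1)+2m\le4Pm ,$$

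a contradiction. Hence the algorithm returns 2.

*Number of examinations.* By (F5), states receive a total credit of at most $4Pm\cdot P$. Each state is examined at most once, and only when its credit is at least $m$. There are therefore at most $4P^2$ examinations.

*Time.* Lines receive a total credit of at most $4Pm\cdot m$, so at most $4Pm^2$ of them are extended. Each extension adds at most $P$ lines. Hence $|U|\le1+4P^2m^2$, and there are at most $|U|$ open states.

The system (F1)–(F5) thus has polynomially many variables and constraints, with integer coefficients of absolute value at most $\max(P,m)$. A rational solution of polynomial bit length can be found, or infeasibility detected, in deterministic polynomial time [Khachiyan, 1979]. Each credit is a sum of at most $4Pm$ such numbers, so it also has polynomial bit length. ∎

It remains to show that the recursive calls leave few lines to be explored.

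**Proof of Proposition 9.** We use induction on $k_1+k_2$. Let $C$ be the proof of player $p$. Its tree size is at least 1 and less than $\rho^{k_p}$, so $k_p\ge1$. If the opponent's index is 0, the first two steps of Algorithm 2 return $p$.

Assume now that $k_1,k_2\ge1$. By Proposition 8, it suffices to show that $C$ is $\rho P$-compatible with $\mathrm{Examine}_{k_1,k_2}$. This procedure can make two recursive calls on a state $v$:

- the call that lowers the opponent's index, which awards $v$ to the opponent if it returns the opponent;
- the call that lowers $k_p$, which awards $v$ to $p$ if it returns $p$.

*No state of $C$ is awarded to the opponent.* Let $v\in C$. The proof $C_v$ has size at most $P$ and tree size less than $\rho^{k_p}$. By induction, the call that lowers the opponent's index returns $p$, so it awards nothing.

Nor does $\mathrm{Expand}$ award $v$ to the opponent. If $v$ is terminal, it is won by $p$. If the opponent moves at $v$, all its children lie in $C$, so there are at most $P$ of them.

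*Few lines of $C$ end in interior states.* Suppose that $v\in C$ is declared interior. Both calls were then made, and the one that lowers $k_p$ did not return $p$. By induction, $C_v$ has tree size at least $\rho^{k_p-1}$.

Fix a length $\ell$, and consider the lines of $C$ with $\ell$ moves that end in a state declared interior. Each has at least $\rho^{k_p-1}$ extensions in $C$, counting itself. These sets of extensions are pairwise disjoint. Since $C$ has fewer than $\rho^{k_p}$ lines, there are fewer than $\rho$ such lines of length $\ell$.

As $C$ is acyclic and has at most $P$ states, $\ell$ lies between 0 and $P-1$. In total, at most $\rho P$ lines of $C$ end in a state declared interior. ∎

**Proof of Theorem 10.** Since $\rho^k>R$, the third item follows from Proposition 9.

Say that a call to $\mathrm{Solve}$ is *active* if both indices are positive. Other calls return at once. By Proposition 8, an active call makes at most $4P^2$ examinations. It therefore makes at most $4P^2$ expansions of its own and at most $8P^2$ recursive calls.

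The sum of the indices starts at $2k$, decreases by one at each level, and is at least 2 in an active call. The number of active calls is thus at most

$$\sum_{\ell=0}^{2k-2}(8P^2)^\ell\le2\,(8P^2)^{2k-2}.$$

Multiplying by $4P^2$ gives at most $(8P^2)^{2k-1}$ expansions. For $k=1$ there is a single active call, hence at most $4P^2$ expansions.

Apart from its recursive calls, an active call takes time polynomial in $P$ and $\rho P$. Since $\rho\le2R^{1/k}$, the total time is $P^{O(k)}R^{O(1/k)}$.

Finally, let $k=\lceil\sqrt{\log R/\log P}\,\rceil$. As $R\ge P$, we have

$$k\log P\le2\sqrt{\log P\log R}\qquad\text{and}\qquad\frac{\log R}{k}\le\sqrt{\log P\log R},$$

which gives the last bound. ∎

**Proof of Corollary 11.** In an acyclic graph, a line is determined by the set of states it visits. A proof of size at most $P$ therefore has tree size at most $2^P$. Apply Theorem 10 with $R=2^P$.

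Under the second assumption, every proof has tree size at most $R=b^{H+1}$, and hence size at most $R$. Apply Theorem 10 with this $R$, and with $\min(P,R)$ in place of $P$. ∎

**Proof of Corollary 12.** Each child has a $(P,R)$-proof, so one run determines its winner. This gives a winning move in at most $b$ runs.

To build a proof, first determine the winner $p$ of $s$. Then explore from $s$, visiting each state once. Keep one winning move where $p$ moves, and all moves where the opponent does. The result is a proof at $s$, so by assumption it has at most $P$ states. Each of them costs one expansion and at most $b$ runs. ∎

### A.3 Lower Bounds

We first give the game on which the standard algorithms are slow. It is a version of the known double-counting phenomenon.

**Proof of Proposition 3.** Player 1 wins every terminal state and moves at the root. The root has two children.

- The first is the root $t$ of a complete binary tree of depth $n$, in which player 2 makes all the moves.
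- The second is the top of a ladder with layers $0,\dots,2n-1$. Layer 0 has one state and every other layer has two. The last layer is terminal. Every other state has both states of the next layer as children. Player 2 moves in even layers and player 1 in odd layers.

The root and the ladder have $4n$ states in total and contain a proof.

Consider proof-number search before any terminal state of the ladder has been expanded. All numbers in the ladder are then finite and at least 1. An expanded state of player 1 has disproof number at least 2, and an expanded state of player 2 has proof number at least 2. The search therefore always prefers an unexpanded child in the ladder, and expands the ladder layer by layer.

When a terminal state of the ladder is first selected, the top of the ladder thus has proof number $2^n$. The proof number of $t$ must then be at least $2^n$. That number is at most one plus the number of expansions made in the tree, so at least $2^n-1$ expansions have been made.

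If no terminal state of the ladder is ever selected, the root can be resolved only through $t$. This requires expanding all $2^n-1$ non-terminal states of the tree.

For the other two algorithms, give every state of the tree the evaluation 1, and give the top of the ladder the evaluation 0. They enter the tree until $t$ is resolved, which again takes at least $2^n-1$ expansions. ∎

**Proof of Proposition 13.** Player 1 chooses one of $n$ rows, and player 2 then chooses one of $n$ terminal states in that row. Mark one terminal state in each row, uniformly and independently.

In the game $G_2$, the marked states are won by player 2 and the others by player 1. The game $G_1$ is obtained by giving player 1 the marked state of one independent uniform row. Player 2 has a proof of size $2n+1$ in $G_2$, and player 1 has a proof of size $n+2$ in $G_1$. Both proofs are trees with at most $P$ states.

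Run on $G_2$ an algorithm that makes at most $T$ expansions, none of them repeated. Call the expansion of a terminal state *early* if fewer than $n/2$ terminal states of its row were expanded before it.

Given the past, an early expansion finds a marked state with probability at most $2/n$. At most $2T/n$ rows receive an expansion that is not early, and each row has only one marked state. The expected number of marked states found is therefore at most $4T/n$.

With the same random choices, the runs on $G_1$ and $G_2$ coincide unless the modified state is expanded. This has probability at most $4T/n^2$. Correctness on both games requires this probability to be at least $1/3$, so $T\ge n^2/12$. ∎

**Proof of Proposition 14.** Let player 1 make all the moves in a complete binary tree of depth $P-1$. One uniformly random leaf is won by player 1, and all other leaves are won by player 2. The path to that leaf is a $(P,P)$-proof.

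Compare the run of the algorithm with its run, stopped after $T$ expansions, on the same tree with no winning leaf. The two runs coincide unless the second expands the chosen leaf, which has probability at most $T/2^{P-1}$. Any move output by the second run is independent of the chosen leaf, so it leads towards that leaf with probability $1/2$. ∎
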